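\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\G}{\mathcal G}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\id}{\mathbf 1}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dn}[1]{\|#1\|_{\mathcal D}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Comparative e-backtesting with an unknown innovation law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A comparative backtest decides whether a bank's risk forecasts score better or worse than a regulatory benchmark. Jiao, Wang and Zhao obtain anytime-valid decisions for all assessment periods, with unbounded score differences, when the conditional loss density is known up to a finite-dimensional parameter. We obtain the same finite-sample guarantee for location--scale time series with an unknown innovation law. Given only a bound on the second moment of the innovations, our bounds shrink at the rate $\sqrt{\log\log t/t}$, simultaneously for all forecasts and all periods, including single days. The leading constant combines the semiparametric information bound with an explicit term for tail losses that have not yet been observed. A matching lower bound shows that this constant is the exact detection boundary at small error levels.
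\end{abstract}

\section{Introduction}

Banks report daily forecasts of Value-at-Risk (VaR) and Expected Shortfall (ES), and a supervisor has to judge these internal forecasts against a standard model. In a \emph{comparative backtest} \citep{FZG16,NZ17}, the two forecasts are evaluated with the same scoring function. We consider $\Delta_{s,t}$, the average conditional expected score difference over a period $(s,t]$. Inference on its sign is difficult for ES and expectiles, whose score differences are unbounded.

The main theorem of \citet[Theorem 1]{JWZ25} gives bounds $\underline\Delta_{s,t}\le\Delta_{s,t}\le\overline\Delta_{s,t}$ that hold for all $s<t$ with probability at least $1-\alpha$. It leaves two issues open.
\begin{enumerate}
\item The conditional density must belong to a known parametric family. The regulator must therefore know the shape of the tail, on which competing ES models typically disagree.
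\item The accompanying power results give consistency for $s=0$ and stationary forecasts. They provide no rate and do not say which score differences can be detected.
\end{enumerate}

We address both for losses $L_t=\mu_t(\theta)+\sigma_t(\theta)Z_t$ with iid innovations $Z_t$. We make three contributions.
\begin{enumerate}
\item We construct an e-process that uses no likelihood and retains the simultaneous guarantee (Theorem \ref{thm:valid}). Our main result, Theorem \ref{thm:width}, shows that the resulting intervals have length at most $r_t(W^+_{s,t}+W^-_{s,t})$ to first order, for all periods and forecasts, where
\[
r_t=\sqrt{\frac{2\{\log\log t+\log(1/\alpha)\}}t},\qquad
W^\pm_{s,t}=\Big\{v_{s,t}^2+\frac\kappa2\max(0,\pm a^+_{s,t},\pm a^-_{s,t})^2\Big\}^{1/2}.
\]
Here $v^2_{s,t}$ is the information bound for $\Delta_{s,t}$, and $a^\pm_{s,t}$ are the slopes of the score difference in the two tails. The number $\kappa$ is the amount of second moment that the model allows to be hidden far in the tails.
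\item We prove that when $\log\log t\ll\log(1/\alpha)\ll t$, no valid backtest improves on $W^\pm_{s,t}$, even if it is used at a single date (Theorem \ref{thm:lower}). Under a second-moment bound alone, the classical information bound is thus attainable for VaR comparisons, but in general not for ES or expectile comparisons.
\item We verify our conditions for AR--GARCH losses, where covariance stationarity supplies the moment bound (Proposition \ref{prop:garch}). We also show that the intervals of \citet{JWZ25} have length of order at least $\sqrt{\log t/t}$ for iid normal losses (Proposition \ref{prop:normal}). In that example ours are asymptotically shorter, although they do not use normality.
\end{enumerate}

Section \ref{sec:pre} fixes notation, Section \ref{sec:main} contains the main results, and Section \ref{sec:ex} treats the examples. Appendix \ref{app:tech} collects technical details, and Appendix \ref{app:proofs} contains the proofs.

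\subsection{Literature review}

The finite-sample forecast comparisons of \citet{CR24} and \citet{AGSZ24} require bounded or light-tailed score differences. Some restriction is needed, by \citet{BS56}; see \citet{C26} for ES comparisons. For heavy-tailed means, \citet{WR23} use a known moment bound, and \citet{M22} gives one-sided bounds for a running mean. \citet{KS26} construct confidence sequences for time series, with asymptotic coverage.

Apart from \citet{JWZ25}, two recent papers are closest to ours. \citet{RM26} attain the efficient half-width $\sigma\sqrt{2\log\log t/t}$ for a constant mean, given a bound on a moment of order above two. Such a bound forces $\kappa=0$ in our setting. We treat the critical order two, unknown dynamics, and infinitely many time-varying targets at once. \citet{WY26} backtest ES under AR--GARCH dynamics without specifying the innovation law. They test whether a single forecast under-reports and do not compare scores.

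Several of our tools are borrowed. Projecting one confidence region onto all periods is the idea of \citet{JWZ25}, as are the reporting schemes. Quadratic bets under moment constraints appear in \citet{C12} and \citet{AKJ21}. We normalize them as in \citet{M22} and mix over stakes as in \citet{RS70}. The idea that a dense family of moment conditions recovers the information bound is due to \citet{C87}. For these bounds see \citet{BKRW93}, and \citet{DK97} for GARCH models. Our lower bound uses the change of measure in Stein's lemma together with a distant atom, a device familiar from \citet{BS56} and \citet{DLLO16}.

\section{Preliminaries}\label{sec:pre}

\subsection{Scores and comparative backtests}

The losses $(L_t)_{t\ge1}$ are adapted to a filtration $(\mathcal F_t)_{t\ge0}$. The internal forecasts $R_t$ and the standard forecasts $R^*_t$ are predictable. For a scoring function $S$, put
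\[
D_u(x)=S(x,R_u)-S(x,R_u^*),\qquad
\Delta_{s,t}=\frac1{t-s}\sum_{u=s+1}^t\E[D_u(L_u)\mid\mathcal F_{u-1}].
\]
Negative values favor the internal model. Score differences are assumed integrable under all candidate laws.

Write $x_+=x\vee0$ and $c_k(x)=(x-k)_+-(-k)_+$. The function $c_k$ is $1$-Lipschitz and $|c_k(x)|\le|x|$. For the power results, each $D_u$ belongs to the class $\mathcal D$ of functions
\begin{equation}\label{eq:D}
D(x)=D(0)+ax+\int c_k(x)\,\nu(\mathrm dk)\quad\text{with}\quad
\dn D=|a|+\int\log(e+|k|)\,|\nu|(\mathrm dk)<\infty,
\end{equation}
where $\nu$ is a signed measure. The tail slopes $D^\pm=\lim_{x\to\pm\infty}D(x)/|x|$ are $D^+=a+\nu(\R)$ and $D^-=-a$. The three scores used for the e-backtests of \citet{JWZ25} have differences in $\mathcal D$:
\begin{center}
\begin{tabular}{llll}
\toprule
Forecast & Score & $D^+$ & $D^-$\\\midrule
$\mathrm{VaR}_p$: $a$ & $(1-p)a+(x-a)_+$ & $0$ & $0$\\
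$(\mathrm{ES}_p,\mathrm{VaR}_p)$: $(a,b)$ & $\{(x-b)_++(1-p)(a+b)\}/(2\sqrt a)$ & $\frac1{2\sqrt a}-\frac1{2\sqrt{a^*}}$ & $0$\\
$p$-expectile: $a$ & $(2p-1)(x-a)_+^2+(1-p)a(a-2x)$ & $2p(a^*-a)$ & $2(1-p)(a-a^*)$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Models and e-processes}

A \emph{model} is a family of predictable probability kernels $(Q_{t,\eta})_{t\ge1}$, indexed by $\eta$ in an arbitrary set $\M$. We assume that
\begin{equation}\label{eq:model}
\p(L_t\in\cdot\mid\mathcal F_{t-1})=Q_{t,\eta_0}\quad\text{for all }t\ge1\text{ and some }\eta_0\in\M .
\end{equation}
In a \emph{location--scale model}, $\eta=(\theta,F)$, where $\theta\in\Theta\subseteq\R^d$ and $F$ is a law on $\R$ with finite second moment. The kernel $Q_{t,\eta}$ is the image of $F$ under $z\mapsto\mu_t(\theta)+\sigma_t(\theta)z$, for predictable $\mu_t$ and $\sigma_t>0$. The residuals are $Z_t(\theta)=\{L_t-\mu_t(\theta)\}/\sigma_t(\theta)$. We omit the argument when $\theta=\theta_0$, so the $Z_t$ are iid with law $F_0$.

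Our e-processes are non-negative supermartingales $(E_t)$ with $E_0=1$. Ville's inequality states that such a process satisfies $\p(\sup_tE_t\ge1/\alpha)\le\alpha$.

\section{Comparative e-backtests without a likelihood}\label{sec:main}

\subsection{Constructing e-processes from quadratic bets}

For $\gamma>1/4$, the function
\[
\Psi_\gamma(y)=1+y+\gamma(y\wedge0)^2
\]
is bounded below by $1-1/(4\gamma)>0$. Let $\G$ be a countable set, each element $g$ of which specifies predictable functions $g_{t,\eta}\in L^2(Q_{t,\eta})$. Give positive weights $w(g,\gamma)$ with sum one to the pairs with $g\in\G$ and rational $\gamma\in(1/4,1]$. Let $\pi$ be the probability measure on $(0,1)$ with density $1/(\lambda y\log^2y)$, where $y=e-\log\lambda$. Define
\begin{equation}\label{eq:E}
E_t(\eta)=\sum_{g,\gamma}w(g,\gamma)\int_0^1\prod_{u=1}^t\Big[\Psi_\gamma(\lambda g_{u,\eta}(L_u))\exp\Big\{1-\int\Psi_\gamma(\lambda g_{u,\eta})\dd Q_{u,\eta}\Big\}\Big]\pi(\mathrm d\lambda).
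\end{equation}
For $\alpha\in(0,1)$, let $\mathcal C_t=\{\eta\in\M:E_t(\eta)<1/\alpha\}$ and
\[
\Delta_{s,t}(\eta)=\frac1{t-s}\sum_{u=s+1}^t\int D_u\dd Q_{u,\eta},\qquad
\underline\Delta_{s,t}=\inf_{\eta\in\mathcal C_{t-1}}\Delta_{s,t}(\eta),\qquad
\overline\Delta_{s,t}=\sup_{\eta\in\mathcal C_{t-1}}\Delta_{s,t}(\eta).
\]
If $\mathcal C_{t-1}$ is empty, we report the whole real line. Events not known to be measurable are assigned outer probability.

\begin{theorem}\label{thm:valid}
Under \eqref{eq:model}, $\p(\eta_0\in\mathcal C_t\text{ for all }t\ge0)\ge1-\alpha$. On this event, $\underline\Delta_{s,t}\le\Delta_{s,t}\le\overline\Delta_{s,t}$ for all $0\le s<t$, all forecasts and all scoring functions. In particular,
\[
\p\big(\exists\,s<t:\ \Delta_{s,t}\le0<\underline\Delta_{s,t}\ \text{ or }\ \overline\Delta_{s,t}<0\le\Delta_{s,t}\big)\le\alpha .
\]
\end{theorem}

This is the conclusion of \citet[Theorem 1]{JWZ25} for an arbitrary model, and it follows from their projection argument. The substantial question is whether the bounds are informative when $F$ ranges over an infinite-dimensional class. This depends on $\G$, which we now specify for location--scale models.

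Choose predictable \emph{instruments} $A_{i,t}\in[-1,1]$, $i\ge0$, with $A_{0,t}=1$. Let $\mathcal H$ consist of the constant $1$ and the ramps
\[
\rho_{j,k}=2^j(c_k-c_{k+2^{-j}}),\qquad j=0,1,\dots,\quad k\in2^{-j}\mathbb Z,
\]
all bounded by one. Let $\G$ consist of the finite sums
\begin{equation}\label{eq:g}
g(A,z)=a^+z_++a^-(-z)_++\sum_{i\ge0,\,H\in\mathcal H}a_{i,H}A_iH(z)
\end{equation}
with rational coefficients. Put $g_{t,(\theta,F)}(x)=g(A_t,\{x-\mu_t(\theta)\}/\sigma_t(\theta))$, where $A_t=(A_{i,t})_i$. The set $\G$ contains $c_k$ for every dyadic $k$. We require, for a constant $C$,
\begin{equation}\label{eq:w}
-\log w(\pm c_k,1)\le C\log(e+|k|)\quad(k\in\mathbb Z),\qquad
-\log w(\pm\rho_{j,k},1)\le C\{j+\log(e+|k|)\}.
\end{equation}
Such weights exist because $\sum_j\sum_{k\in2^{-j}\mathbb Z}4^{-j}(e+|k|)^{-2}<\infty$. The process \eqref{eq:E} does not depend on the forecasts, the score or $\alpha$.

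\subsection{Length of the intervals}\label{sec:length}

Let $\Theta$ be compact and convex. Let $\mu_t(\cdot)$ and $\sigma_t(\cdot)$ be twice continuously differentiable, with $\sigma_t(\cdot)\ge1$; any positive lower bound can be rescaled to one. Put
\[
N_t=\sup_{\theta\in\Theta}\big(|\mu_t|+\sigma_t+|\nabla\mu_t|+|\nabla\sigma_t|+|\nabla^2\mu_t|^{1/2}+|\nabla^2\sigma_t|^{1/2}\big)(\theta),
\]
and regard $Y_t=(\mu_t(\cdot),\sigma_t(\cdot),A_t)$ as an element of $C^2(\Theta)^2\times[-1,1]^{\mathbb N}$.

\begin{assumption}\label{as}
\begin{enumerate}[(a)]
\item $\sup_{(\theta,F)\in\M}\int z^2\dd F<\infty$, and $F_0$ has no atoms.
\item Almost surely, the empirical law of $Y_1,\dots,Y_t$ converges weakly to the non-random law of some $Y=(\mu(\cdot),\sigma(\cdot),(A_i)_i)$, and
\[
\lim_{M\to\infty}\limsup_{t\to\infty}\frac1t\sum_{u=1}^t\big\{N_u^2(1+Z_u^2)-M\big\}_+=0 .
\]
The span of the $A_i$ is dense in the square-integrable functions of $Y$.
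\item If $\sigma(\theta)/\sigma(\theta_0)$ and $\{\mu(\theta)-\mu(\theta_0)\}/\sigma(\theta_0)$ are both a.s.\ constant, then $\theta=\theta_0$. For $U=\nabla\mu(\theta_0)/\sigma(\theta_0)$ and $V=\nabla\sigma(\theta_0)/\sigma(\theta_0)$, the matrix $\Cov(U)+\Cov(V)$ is positive definite.
\end{enumerate}
\end{assumption}

Part (b) is a law of large numbers for the dynamics, and part (c) identifies $\theta$. There is no condition on the forecasts.

Let $Z\sim F_0$ be independent of $Y$. Write $\ip\cdot\cdot$ and $\|\cdot\|$ for the inner product and norm of $L^2(Y,Z)$, and $L_0^2(F_0)$ for the centered functions of $Z$ in this space. We say that $F_0$ has \emph{finite information} if it has a locally absolutely continuous density $f$ with $\int(1+z^2)(f'/f)^2\dd F_0<\infty$. The likelihood score for $\theta$ is then
\[
\dot\ell=U\ell_1(Z)+V\ell_2(Z),\qquad \ell_1(z)=-f'(z)/f(z),\quad \ell_2(z)=z\ell_1(z)-1 .
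\]
The tangent space $\mathcal T$ is the closed span of those $b\in L^2_0(F_0)$ for which there are $(\theta_n,F_n)\in\M$ and positive $r_n\to0$ with $r_n^{-1}\int H\dd(F_n-F_0)\to\ip Hb$ for all $H\in\mathcal H$. Define
\begin{align*}
\dot\Delta_{s,t}(h,b)&=\frac1{t-s}\sum_{u=s+1}^t\int\big\{D_u'(\mu_u+\sigma_uz)\,h^\top(\nabla\mu_u+z\nabla\sigma_u)+D_u(\mu_u+\sigma_uz)\,b(z)\big\}\dd F_0(z),\\
v_{s,t}&=\sup\big\{\dot\Delta_{s,t}(h,b):h\in\R^d,\ b\in\mathcal T,\ \|h^\top\dot\ell+b\|\le1\big\}.
\end{align*}
Thus $v_{s,t}^2$ is the information bound for $\Delta_{s,t}$. Appendix \ref{app:info} gives a closed form.

Next, let $\kappa$ be the supremum of $\limsup_n\int z^2\dd(F_n-F_0)$ over sequences in $\M$ with $\theta_n\to\theta_0$ and $F_n\to F_0$ weakly. Put
\begin{equation}\label{eq:W}
a^\pm_{s,t}=\frac1{t-s}\sum_{u=s+1}^t\sigma_uD_u^\pm,\qquad
W^\pm_{s,t}=\Big\{v_{s,t}^2+\frac\kappa2\max(0,\pm a^+_{s,t},\pm a^-_{s,t})^2\Big\}^{1/2}.
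\end{equation}
Remainders are measured on the scale
\[
\Lambda_{s,t}=\frac1{t-s}\sum_{u=s+1}^t\dn{D_u}N_u\log(eN_u).
\]
For $t\ge16$, write $r_t=r_t(\alpha)=[2\{\log\log t+\log(1/\alpha)\}/t]^{1/2}$ and $r_t^\circ=(2\log\log t/t)^{1/2}$.

\begin{theorem}\label{thm:width}
Consider a location--scale model satisfying \eqref{eq:model} and Assumption \ref{as}, with $\G$ and $w$ as in \eqref{eq:g}--\eqref{eq:w}. The following hold almost surely.
\begin{enumerate}[(i)]
\item There are $C,\delta>0$ such that, whenever $r_t\le\delta$ and $\mathcal C_{t-1}\ne\varnothing$,
\[
|\overline\Delta_{s,t}-\Delta_{s,t}|+|\underline\Delta_{s,t}-\Delta_{s,t}|\le Cr_t\Lambda_{s,t}\quad\text{for all }s<t .
\]
\item Suppose that $F_0$ has finite information. For each $\varepsilon>0$ there is $\delta>0$ such that, whenever $r_t\le\delta$ and $\mathcal C_{t-1}\ne\varnothing$, we have for all $s<t$
\begin{gather}
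\overline\Delta_{s,t}-\underline\Delta_{s,t}\le r_t\big(W^+_{s,t}+W^-_{s,t}+\varepsilon\Lambda_{s,t}\big),\label{eq:width}\\
\overline\Delta_{s,t}-\Delta_{s,t}\le r_t\big(W^+_{s,t}+\varepsilon\Lambda_{s,t}\big)+r_t^\circ v_{s,t},\qquad
\Delta_{s,t}-\underline\Delta_{s,t}\le r_t\big(W^-_{s,t}+\varepsilon\Lambda_{s,t}\big)+r_t^\circ v_{s,t}.\label{eq:sides}
\end{gather}
\end{enumerate}
The numbers $C$ and $\delta$ may depend on the sample path. Neither they nor the exceptional null set depend on $\alpha$ or on the sequence $(D_u)$ in $\mathcal D$.
\end{theorem}

The rate depends on $t$ and not on $t-s$, so it also applies to periods of one day. If a moment of order above two is bounded on $\M$, then $\kappa=0$, and the leading term in \eqref{eq:width} is $2r_tv_{s,t}$. If, moreover, the innovation laws form a regular parametric family, then $\mathcal T$ is spanned by its scores and $v^2_{s,t}$ is the Cram\'er--Rao bound. In neither case does the procedure estimate a density or a likelihood score.

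\subsection{The detection boundary of the e-three-zone approach}

In the e-three-zone approach, a period is red if $\underline\Delta_{s,t}>0$, green if $\overline\Delta_{s,t}<0$, and yellow otherwise. A red report is false if $\Delta_{s,t}\le0$, and a green report is false if $\Delta_{s,t}\ge0$. We now ask which periods any valid rule can color in the model
\[
\M_K=\Big\{(\theta,F):\theta\in\Theta,\ \int z^2\dd F\le K(\theta)\Big\},
\]
where $K$ is continuous. If $\int z^2\dd F_0<K(\theta_0)$, then $\mathcal T=L^2_0(F_0)$ and $\kappa=K(\theta_0)-\int z^2\dd F_0$. The laws \eqref{eq:alt} below show that all these tangents and all of this slack occur.

For the next result, the filtration is generated by the losses. The filters and forecasts are fixed functions of past losses, and $\p_{\theta,F}$ is the law of the losses under $(\theta,F)$.

\begin{theorem}\label{thm:lower}
Let Assumption \ref{as} hold for $\M_K$, with $\theta_0$ interior to $\Theta$ and $\int z^2\dd F_0<K(\theta_0)$. Suppose that $F_0$ has a positive $C^1$ density $f$ such that $(1+|z|)f'(z)/f(z)$ is bounded. Let $\alpha_t\to0$ and $\bar r_t=\{2\log(1/\alpha_t)/t\}^{1/2}\to0$, and fix $\varepsilon>0$.
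\begin{enumerate}[(i)]
\item For each $t$, take an $\mathcal F_t$-measurable coloring of the periods $(s,t]$, $s<t$, that contains a false report with probability at most $\alpha_t$ under every $(\theta,F)\in\M_K$. With $\p_{\theta_0,F_0}$-probability tending to one, for all $s<t$,
\[
\text{green}\implies\Delta_{s,t}\le-\bar r_t(W^+_{s,t}-\varepsilon\Lambda_{s,t}),\qquad
\text{red}\implies\Delta_{s,t}\ge\bar r_t(W^-_{s,t}-\varepsilon\Lambda_{s,t}).
\]
\item For each $t$, take $\mathcal F_t$-measurable intervals that cover $\Delta_{s,t}(\theta,F)$ for all $s<t$ with probability at least $1-\alpha_t$ under every $(\theta,F)\in\M_K$. With $\p_{\theta_0,F_0}$-probability tending to one, their lengths are at least $\bar r_t(W^+_{s,t}+W^-_{s,t}-\varepsilon\Lambda_{s,t})$ for all $s<t$.
\end{enumerate}
\end{theorem}

The condition on $f$ holds for Student and skewed-t densities. If $\log(1/\alpha_t)/\log\log t\to\infty$, then $r_t(\alpha_t)\sim\bar r_t$ and $r_t^\circ=o(\bar r_t)$. Also $v_{s,t}\le W^\pm_{s,t}\le C\Lambda_{s,t}$, by Appendix \ref{app:info}. Hence \eqref{eq:sides} and Theorem \ref{thm:valid} show that our procedure satisfies, with probability tending to one and for all $s<t$,
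\[
\Delta_{s,t}<-\bar r_t(W^+_{s,t}+\varepsilon\Lambda_{s,t})\implies\text{green},\qquad
\Delta_{s,t}>\bar r_t(W^-_{s,t}+\varepsilon\Lambda_{s,t})\implies\text{red}.
\]
The two theorems therefore match in this regime. For fixed $\alpha$, the order $\sqrt{\log\log t/t}$ is needed already for a normal mean \citep{F64,DH24}. We do not claim that our constant is optimal for fixed $\alpha$.

The term $\kappa/2$ has a simple interpretation. An atom of mass $p=\log(1/\alpha)/t$ remains unobserved with probability about $\alpha$. The moment bound allows it to lie at distance $\sqrt{\kappa/p}$, where it shifts the mean of a function with unit slope by $\bar r_t\sqrt{\kappa/2}$. This has no first-order effect on VaR comparisons. For ES, it raises the threshold for green when the internal ES forecasts lie below the standard ones, and the threshold for red when they lie above.

\subsection{Overall and resetting schemes}

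The overall scheme takes $s=0$. If the empirical moments of $\dn{D_u}$ of some order above two stay bounded, then $\Lambda_{0,t}=O(1)$ by H\"older's inequality. For fixed $\alpha$, both bounds are then within $O(\sqrt{\log\log t/t})$ of $\Delta_{0,t}$ on the coverage event.

The resetting scheme begins a new period after each red or green report. No report is false on the event in Theorem \ref{thm:valid}, so the false discovery rate is at most $\alpha$, uniformly over time. Theorem \ref{thm:width} applies to these data-dependent periods because it holds for all $s<t$.

\begin{remark}
In a parametric model, let $E_t^{\mathrm{lik}}$ be the process of \citet{JWZ25}, and fix $\epsilon\in(0,1)$. Theorems \ref{thm:valid} and \ref{thm:width} also hold for $(1-\epsilon)E^{\mathrm{lik}}_t+\epsilon E_t$, since $r_t(\epsilon\alpha)/r_t(\alpha)\to1$ uniformly in $\alpha$. At every date, the resulting region is contained in their region at level $(1-\epsilon)\alpha$.
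\end{remark}

\section{Examples}\label{sec:ex}

\subsection{AR--GARCH losses}

Let $\theta=(\phi_0,\phi_1,\tau,\beta)$ range over a compact box in $\R\times(-1,1)\times(0,\infty)\times(0,1)$. Given $L_0$ and $\sigma_1^2\ge1$, put
\begin{equation}\label{eq:garch}
\mu_t(\theta)=\phi_0+\phi_1L_{t-1},\qquad
\sigma_t^2(\theta)=1+\tau\{L_{t-1}-\mu_{t-1}(\theta)\}^2+\beta\sigma^2_{t-1}(\theta).
\end{equation}
Take $K(\theta)=(1-\beta)/\tau$. As instruments, use all monomials in $\tanh L_{t-1},\tanh L_{t-2},\dots$, with $L_u=0$ for $u<0$.

\begin{proposition}\label{prop:garch}
If $F_0$ has no atoms and $\int z^2\dd F_0<K(\theta_0)$, then $\M_K$ satisfies Assumption \ref{as}.
\end{proposition}

The usual parametrization has variance-one innovations and coefficients $\alpha_0,\alpha_1,\beta_1$. It corresponds to $\tau=\alpha_1/\alpha_0$, $\beta=\beta_1$ and $\int z^2\dd F_0=\alpha_0$. The moment condition in Proposition \ref{prop:garch} is then exactly $\alpha_1+\beta_1<1$, so no separate tail bound has to be supplied. In units of the innovation variance,
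\[
\kappa/\alpha_0=(1-\alpha_1-\beta_1)/\alpha_1 .
\]
This equals $1/2$ in the simulation design of \citet{JWZ25}. Appendix \ref{app:init} allows an unknown initial variance.

\subsection{Comparison with the likelihood-based e-process}

Let the $L_t$ be iid $\mathrm N(0,1)$, and let $q_\vartheta$ be the $\mathrm N(\vartheta,1)$ density. Let $m_u$ be the mean of $L_1,\dots,L_{u-1}$, with $m_1=0$. With the fitted auxiliary density and a constant betting parameter $\lambda\in(0,1]$, the process of \citet{JWZ25} for the normal location model is
\[
E_t^{\mathrm{lik}}(\vartheta)=\prod_{u=1}^t\{1-\lambda+\lambda q_{m_u}(L_u)/q_\vartheta(L_u)\}.
\]

\begin{proposition}\label{prop:normal}
If $x^2<\lambda/(2-\lambda)$, then $E_t^{\mathrm{lik}}(x\sqrt{\log t/t})\to0$ in probability.
\end{proposition}

Take two distinct constant forecasts of the mean and the squared-error score, so that $D_u$ is a fixed non-constant affine function. With probability tending to one, the likelihood interval has length at least a constant multiple of $\sqrt{\log t/t}$. Now apply Theorem \ref{thm:width} with $d=0$, $\mu_t=0$, $\sigma_t=1$ and constant instruments. On the coverage event it gives length $O(\sqrt{\log\log t/t})$, even if $\M$ contains every law with second moment at most a given $K\ge1$.

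\section{Conclusion}

Anytime-valid comparison of VaR, ES and expectile forecasts over all periods does not require a parametric innovation law. A second-moment bound gives the iterated-logarithm rate, and \eqref{eq:W} gives the exact detection boundary at small error levels.

The location and scale dynamics must still be correctly specified, and our power results do not cover general parametric families. The length bounds are asymptotic, and we have not studied numerical performance. For fixed $\theta$, $E_t$ is convex in $F$ and $\Delta_{s,t}$ is linear in $F$. Dropping terms from \eqref{eq:E} also preserves validity. Choosing a small and effective set of bets is a natural next question.

\appendix

\section{Additional technical details}\label{app:tech}

Throughout the appendices, $C$ is a constant that may change between occurrences.

\subsection{Limits of averages}

\begin{lemma}\label{lem:lln}
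Under Assumption \ref{as}(b), the following holds on one event of probability one. Let $t_n\to\infty$, and let $\varphi_n,\varphi$ be measurable with $|\varphi_n(Y_u,Z_u)|\le CN_u^2(1+Z_u^2)$ for all $n,u$. Suppose that, for almost every value $(y,z)$ of $(Y,Z)$, $\varphi_n(y_n,z_n)\to\varphi(y,z)$ whenever $(y_n,z_n)\to(y,z)$. Then $t_n^{-1}\sum_{u\le t_n}\varphi_n(Y_u,Z_u)\to\E\varphi(Y,Z)$.
\end{lemma}

\begin{proof}
For bounded continuous $\varphi$, the variables $\varphi(Y_u,Z_u)-\int\varphi(Y_u,z)\dd F_0(z)$ are bounded martingale differences, so their averages tend to zero a.s. Using a countable convergence-determining family, we see that the empirical law of $(Y_u,Z_u)$ converges weakly to the law of $(Y,Z)$ a.s. On such a path, the extended continuous mapping theorem \citep[Theorem 18.11]{V98} gives weak convergence of the empirical law of $\varphi_n(Y_u,Z_u)$ to the law of $\varphi(Y,Z)$. These empirical laws are uniformly integrable by Assumption \ref{as}(b).
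\end{proof}

Assumption \ref{as}(b) also implies $U,V\in L^2$. Since $\sigma_u(\theta)\ge1$, for all $\theta\in\Theta$ we have
\begin{equation}\label{eq:env}
|Z_u(\theta)|\le2N_u(1+|Z_u|),\qquad|\nabla Z_u(\theta)|\le N_u(1+|Z_u(\theta)|)\le3N_u^2(1+|Z_u|).
\end{equation}

\subsection{The information bound}\label{app:info}

The derivatives of the ramps are multiples of the indicators of dyadic intervals. As $F_0$ has no atoms,
\begin{equation}\label{eq:affine}
\E[(p_1+p_2Z)H'(Z)]=0\text{ for all }H\in\mathcal H\quad\implies\quad p_1=p_2=0 .
\end{equation}
Suppose that $F_0$ has finite information. For Lipschitz $H$, the functions $Hf$ and $zHf$ are integrable and have integrable derivatives. These derivatives integrate to zero, which gives
\begin{equation}\label{eq:parts}
\E H'(Z)=\ip H{\ell_1},\qquad\E[ZH'(Z)]=\ip H{\ell_2}.
\end{equation}
By \eqref{eq:affine} and \eqref{eq:parts}, the Gram matrix of $\ell_1,\ell_2$ has least eigenvalue $\lambda_0>0$. The covariance matrix $I^*$ of $\dot\ell-\E[\dot\ell\mid Z]$ therefore satisfies $I^*\succeq\lambda_0\{\Cov(U)+\Cov(V)\}\succ0$. Moreover,
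\begin{equation}\label{eq:pyth}
\|h^\top\dot\ell+b\|^2=h^\top I^*h+\|b+h^\top\E[\dot\ell\mid Z]\|^2 .
\end{equation}
Thus $\|h^\top\dot\ell+b\|$ is equivalent to $|h|+\|b\|$, and $\{h^\top\dot\ell+b:h\in\R^d,b\in\mathcal T\}$ is a closed subspace. Since $|D_u'|\le\dn{D_u}$, we have $|\dot\Delta_{s,t}(h,b)|\le C(|h|+\|b\|)\Lambda_{s,t}$. Hence $W^\pm_{s,t}\le C\Lambda_{s,t}$, and this subspace contains an element $\varphi_{s,t}$ with
\begin{equation}\label{eq:riesz}
\dot\Delta_{s,t}(h,b)=\ip{\varphi_{s,t}}{h^\top\dot\ell+b}\quad(h\in\R^d,\ b\in\mathcal T),\qquad\|\varphi_{s,t}\|=v_{s,t}.
\end{equation}
If $\mathcal T=L^2_0(F_0)$, then \eqref{eq:parts} and \eqref{eq:pyth} give $v_{s,t}^2=\operatorname{Var}_{F_0}(d_{s,t})+\Gamma_{s,t}^\top(I^*)^{-1}\Gamma_{s,t}$. Here $d_{s,t}(z)$ and $\Gamma_{s,t}$ are the averages over $s<u\le t$ of, respectively,
\[
D_u(\mu_u+\sigma_uz)\quad\text{and}\quad\int D_u'(\mu_u+\sigma_uz)\{\nabla\mu_u-\sigma_u\E U+z(\nabla\sigma_u-\sigma_u\E V)\}\dd F_0(z).
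\]

\subsection{An unknown initial variance}\label{app:init}

In \eqref{eq:garch}, suppose that $\sigma_1^2$ is only known to lie in $[1,M]$, and include it in $\eta$. Theorem \ref{thm:valid} applies as it stands. Define the quantities of Section \ref{sec:length} using the true initial value, and let $\bar\beta=\max_\Theta\beta$.

\begin{proposition}\label{prop:init}
Under the conditions of Proposition \ref{prop:garch}, Theorem \ref{thm:width} holds for the enlarged model with $C(t-s)^{-1}\sum_{u=s+1}^t\bar\beta^u\dn{D_u}$ added to each right-hand side. If $\dn{D_u}$ grows at most polynomially, this term is $O(1/t)$ uniformly in $s$.
\end{proposition}

\section{Proofs of the results}\label{app:proofs}

\begin{proof}[Proof of Theorem \ref{thm:valid}]
At $\eta_0$, each factor in \eqref{eq:E} is positive and has conditional mean $me^{1-m}\le1$, where $m=\int\Psi_\gamma(\lambda g_{u,\eta_0})\dd Q_{u,\eta_0}$. By Tonelli's theorem, $E_t(\eta_0)$ is a non-negative supermartingale starting at one. Ville's inequality gives the first claim. The others follow from $\Delta_{s,t}(\eta_0)=\Delta_{s,t}$.
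\end{proof}

\subsection*{Three lemmas for Theorem \ref{thm:width}}

Fix a path on which Assumption \ref{as}(b) and Lemma \ref{lem:lln} hold and $\sup_tE_t(\theta_0,F_0)<1/\alpha^\circ$ for some $\alpha^\circ\in(0,1)$. Almost every path qualifies. The rest of the argument is deterministic.

Call a sequence $(t_n,\alpha_n,\theta_n,F_n)$ \emph{retained} if $(\theta_n,F_n)\in\M$, $E_{t_n}(\theta_n,F_n)<1/\alpha_n$ and $r_n:=r_{t_n}(\alpha_n)\to0$. Then $t_n\to\infty$ and $l_n:=t_nr_n^2/2\ge\log\log t_n$. Put
\[
P_ng=\frac1{t_n}\sum_{u\le t_n}g(A_u,Z_u(\theta_n)),\quad
Q_ng=\frac1{t_n}\sum_{u\le t_n}\int g(A_u,z)\dd F_n(z),\quad
X_n(g)=\frac{(Q_n-P_n)g}{r_n}.
\]
The sequence $(t_n,\alpha^\circ,\theta_0,F_0)$ is also retained, and its rate is asymptotic to $r^\circ_{t_n}\le r_n$. Denote its averages by $P_n^\circ$ and $Q_n^\circ$, and put $X_n^\circ(g)=(Q_n^\circ-P_n^\circ)g/r_n$. Then
\begin{equation}\label{eq:decomp}
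(Q_n-Q_n^\circ)g/r_n=X_n(g)-X_n^\circ(g)+(P_n-P_n^\circ)g/r_n .
\end{equation}

\begin{lemma}\label{lem:bet}
Along a retained sequence, for all large $n$ and all $g\in\G$,
\begin{equation}\label{eq:coarse}
X_n(g)\le C\{1+P_ng^2+Q_ng^2-l_n^{-1}\log w(-g,1)\}.
\end{equation}
For each $g\in\G$ and each rational $\gamma\in(1/4,1]$,
\begin{equation}\label{eq:fine}
\limsup_nX_n(g)\le\Big[\limsup_n\big\{P_ng^2+2\gamma(Q_n-P_n)(g\vee0)^2\big\}\Big]_+^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
A Taylor expansion at zero and the positive lower bound on $\Psi_\gamma$ give, for all real $y$,
\[
\log\Psi_\gamma(y)\ge y-y^2/2+\gamma(y\wedge0)^2-C_\gamma y^2(1\wedge|y|).
\]
Hence, for $0<\lambda'\le\lambda<1$, the logarithm of the product in \eqref{eq:E} for $(-g,\gamma,\lambda')$ is at least $t_n\{\lambda'r_nX_n(g)-\lambda'^2B_n/2\}$, where
\[
B_n=P_ng^2+2\gamma(Q_n-P_n)(g\vee0)^2+2C_\gamma P_n\{g^2(1\wedge\lambda|g|)\}.
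\]
Fix $\varsigma>0$ and $\delta\in(0,1)$, and take $\lambda=r_n/\varsigma$ and $J=[(1-\delta)\lambda,\lambda]$. Then $\pi(J)\ge\delta/(y\log^2y)$ for $y=e-\log\{(1-\delta)\lambda\}$. Since $r_n\ge t_n^{-1/2}$, we have $y\le\log t_n$ eventually. Therefore $-\log\{\alpha_n\pi(J)\}\le(1+o(1))l_n$.

Because $E_{t_n}(\theta_n,F_n)<1/\alpha_n$, some $\lambda'\in J$ has product at most $1/\{\alpha_nw(-g,\gamma)\pi(J)\}$. Rearranging gives
\[
X_n(g)\le\frac{(B_n)_+}{2\varsigma}+\frac{\varsigma}{2(1-\delta)}\big\{1+o(1)-l_n^{-1}\log w(-g,\gamma)\big\},
\]
where the $o(1)$ term does not depend on $g$. Taking $\varsigma=\gamma=1$ and $\delta=1/2$ proves \eqref{eq:coarse}. For fixed $g$, the last term of $B_n$ tends to zero by \eqref{eq:env} and Lemma \ref{lem:lln}. To obtain \eqref{eq:fine}, take the upper limit, let $\delta\downarrow0$, and let $\varsigma$ decrease to the right-hand side of \eqref{eq:fine}.
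\end{proof}

In particular, applying \eqref{eq:coarse} to $\pm g$ shows that $X_n(g)$ and $X_n^\circ(g)$ are bounded for each $g\in\G$. Write
\[
\Xi_n(k)=\frac1{r_n}\int c_k\dd(F_n-F_0),\qquad\Xi_n^*=\frac1{r_n}\int z\dd(F_n-F_0).
\]

\begin{lemma}\label{lem:local}
Along a retained sequence, $F_n\to F_0$ weakly and
\begin{equation}\label{eq:local}
|\theta_n-\theta_0|=O(r_n),\qquad\Xi^*_n=O(1),\qquad|\Xi_n(k)|\le C+o(1)\log(e+|k|)\ \text{ uniformly in }k .
\end{equation}
Every subsequence has a further subsequence along which $\Xi_n$ converges locally uniformly.
\end{lemma}

\begin{proof}
\emph{Step 1: consistency.} By compactness and Assumption \ref{as}(a), it suffices to consider subsequences with $\theta_n\to\theta'$ and $F_n\to F'$ weakly. For $H\in\mathcal H$ we have $(Q_n-P_n)(A_iH)\to0$. Lemma \ref{lem:lln} gives
\[
\E[A_iH(Z')]=\E A_i\int H\dd F',\qquad Z'=\frac{\mu(\theta_0)-\mu(\theta')+\sigma(\theta_0)Z}{\sigma(\theta')}.
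\]
The $A_i$ have dense span, and $\mathcal H$ is countable and determines laws. Hence $Z'$ has conditional law $F'$ given $Y$. Its conditional mean and variance are thus constant. Since $Z$ is non-degenerate, Assumption \ref{as}(c) gives $\theta'=\theta_0$, and then $F'=F_0$.

\emph{Step 2: linearization.} For $g\in\G$, with $g'$ its derivative in $z$,
\begin{equation}\label{eq:lin}
(P_n-P_n^\circ)g=-(\theta_n-\theta_0)^\top\E[g'(A,Z)(U+VZ)]+o(|\theta_n-\theta_0|).
\end{equation}
To see this, pass to a subsequence on which $\theta_n\ne\theta_0$ and $(\theta_n-\theta_0)/|\theta_n-\theta_0|$ converges to some $h$. Apply Lemma \ref{lem:lln} to the quotients
\[
\{g(A_u,Z_u(\theta_n))-g(A_u,Z_u)\}/|\theta_n-\theta_0|.
\]
They obey the required bound by \eqref{eq:env}. They converge in the required sense to $-g'(A,z)h^\top(U+Vz)$ unless $z$ is one of the finitely many knots of $g$, and these knots have $F_0$-measure zero. The same proof applies with $c_{k_n}$ on the left of \eqref{eq:lin} and $c_k$ on the right, for any real $k_n\to k$.

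\emph{Step 3: the rate for $\theta_n$.} We have $(Q_n-Q_n^\circ)(A_iH)=(P_nA_i)\,(Q_n-Q_n^\circ)H$ and $P_nA_i\to\E A_i$. Insert \eqref{eq:decomp} and \eqref{eq:lin} on both sides to obtain
\[
(\theta_n-\theta_0)^\top\E[(A_i-\E A_i)H'(Z)(U+VZ)]=O(r_n)+o(|\theta_n-\theta_0|).
\]
Suppose that $|\theta_n-\theta_0|/r_n\to\infty$ along a subsequence, with limiting unit direction $h$. Then
\[
\E\big[\{\Cov(A_i,h^\top U)+Z\Cov(A_i,h^\top V)\}H'(Z)\big]=0\quad\text{for all }i\text{ and }H\in\mathcal H .
\]
By \eqref{eq:affine}, both covariances vanish for all $i$. Thus $h^\top U$ and $h^\top V$ are constant, contradicting Assumption \ref{as}(c). Hence $|\theta_n-\theta_0|=O(r_n)$.

\emph{Step 4: the functions $\Xi_n$.} For $g=c_k$ or $g=\rho_{j,k}$, the quantities $P_ng^2$ and $Q_ng^2$ are bounded uniformly in $n,j,k$. By \eqref{eq:w} and \eqref{eq:coarse},
\begin{align*}
|X_n(c_k)|&\le C\{1+l_n^{-1}\log(e+|k|)\},&&k\in\mathbb Z,\\
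|X_n(c_k)-X_n(c_{k+2^{-j}})|&\le C2^{-j}\{1+j+l_n^{-1}\log(e+|k|)\},&&k\in2^{-j}\mathbb Z .
\end{align*}
The map $k\mapsto X_n(c_k)$ is continuous on $\R$. Summing the second bound along dyadic expansions extends the first to all real $k$. It also shows that these maps are equicontinuous on bounded sets. The same holds for $X_n^\circ$, with $\log\log t_n$ in place of $l_n$.

By \eqref{eq:env} and Step 3, $(P_n-P_n^\circ)c_k/r_n$ is bounded uniformly in $n$ and $k$. By Step 2, it converges locally uniformly whenever $(\theta_n-\theta_0)/r_n$ converges. The claims on $\Xi_n$ now follow from \eqref{eq:decomp} and the Arzel\`a--Ascoli theorem. Taking $g=z$ in \eqref{eq:decomp} gives $\Xi_n^*=O(1)$.
\end{proof}

For $\xi=(h,b,x^+,x^-)\in\R^d\times L_0^2(F_0)\times\R^2$, put
\[
\mathcal L_{s,t}(\xi)=\dot\Delta_{s,t}(h,b)+a^+_{s,t}x^++a^-_{s,t}x^-.
\]

\begin{lemma}\label{lem:exp}
Let $r_n\to0$ and $(\theta_n,F_n)$ be any sequences satisfying \eqref{eq:local}. Then $|\Delta_{s,t}(\theta_n,F_n)-\Delta_{s,t}|\le Cr_n\Lambda_{s,t}$. Suppose in addition that
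\begin{equation}\label{eq:limits}
\frac{\theta_n-\theta_0}{r_n}\to h,\qquad\Xi_n^*\to\ip zb+x^+-x^-,\qquad\Xi_n(k)\to\ip{c_k}b+x^+\ \text{ locally uniformly}.
\end{equation}
Then there are $\varepsilon_n\to0$ such that
\[
|\Delta_{s,t}(\theta_n,F_n)-\Delta_{s,t}-r_n\mathcal L_{s,t}(\xi)|\le\varepsilon_nr_n\Lambda_{s,t}.
\]
The numbers $C$ and $\varepsilon_n$ depend only on $(r_n,\theta_n,F_n)_n$, $(\theta_0,F_0)$ and $\xi$.
\end{lemma}

\begin{proof}
By averaging and \eqref{eq:D}, it suffices to treat one date $u$, with $D_u=c_k$ or $D_u(x)=x$. Write $N=N_u$, $(\mu,\sigma)=(\mu_u,\sigma_u)$ and $(\tilde\mu,\tilde\sigma)=(\mu_u(\theta_n),\sigma_u(\theta_n))$. For $D_u=c_k$, the difference of the conditional means divided by $r_n$ is
\begin{equation}\label{eq:two}
\tilde\sigma\,\Xi_n\Big(\frac{k-\tilde\mu}{\tilde\sigma}\Big)+\frac1{r_n}\int\{c_k(\tilde\mu+\tilde\sigma z)-c_k(\mu+\sigma z)\}\dd F_0(z).
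\end{equation}
Put $\omega=\log(e+|k|)\log(eN)\ge1$, so that $\Lambda_{u-1,u}=N\omega$. We have $|k-\tilde\mu|/\tilde\sigma\le|k|+N$ and $|\tilde\mu-\mu|+|\tilde\sigma-\sigma|\le CNr_n$. By \eqref{eq:local}, the absolute value of \eqref{eq:two} is at most $N\{C+o(1)\omega\}$. This proves the first claim.

Under \eqref{eq:limits}, the proposed limit of \eqref{eq:two} is
\[
\sigma\{\ip{c_{(k-\mu)/\sigma}}b+x^+\}+\int\id_{\{\mu+\sigma z>k\}}h^\top(\nabla\mu_u+z\nabla\sigma_u)\dd F_0(z),
\]
which is at most $CN$ in absolute value. If $N\vee|k|>M$, the error divided by $N\omega$ is therefore at most $C/\log M+o(1)$.

If $N\vee|k|\le M$, the first term of \eqref{eq:two} converges uniformly by \eqref{eq:limits}. The second does too. Indeed, the second derivatives of $\mu_u(\cdot)$ and $\sigma_u(\cdot)$ are bounded by $M^2$, and
\[
|c_k(y+y')-c_k(y)-y'\id_{\{y>k\}}|\le|y'|\id_{\{|y-k|\le|y'|\}},\qquad
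\lim_{\delta\downarrow0}\sup_{k'}\E\big[(1+|Z|)\id_{\{|Z-k'|\le\delta(1+|Z|)\}}\big]=0 .
\]
The last limit holds because $F_0$ has no atoms and has a finite mean. Let $n\to\infty$ and then $M\to\infty$. For $D_u(x)=x$, the same argument applies with $\Xi_n^*$ in place of $\Xi_n$ and with $\omega=\log(eN)$.
\end{proof}

\subsection*{Proofs of Theorems \ref{thm:width} and \ref{thm:lower}}

\begin{proof}[Proof of Theorem \ref{thm:width}]
Since $r_{t-1}/r_t\to1$ uniformly in $\alpha$, the shift from $\mathcal C_t$ to $\mathcal C_{t-1}$ does not affect any limit below.

If (i) failed, there would be a retained sequence, together with periods and score differences, for which $|\Delta_{s,t}(\theta_n,F_n)-\Delta_{s,t}|/(r_n\Lambda_{s,t})\to\infty$. This contradicts Lemmas \ref{lem:local} and \ref{lem:exp}.

For (ii), take a retained sequence. By Lemmas \ref{lem:bet} and \ref{lem:local} and a diagonal argument, pass to a subsequence along which $\Xi_n$ converges locally uniformly and
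\[
(\theta_n-\theta_0)/r_n\to h,\qquad r^\circ_{t_n}/r_n\to\varrho,\qquad X_n(g)\to X(g),\qquad X_n^\circ(g)\to X^\circ(g)\quad(g\in\G).
\]

\emph{Step 1: a bound on $X$.} Take $g$ as in \eqref{eq:g}. Put $\bar a=\max(0,a^+,a^-)$ and
\[
q(z)=(a^+\vee0)^2z_+^2+(a^-\vee0)^2(-z)_+^2 .
\]
The function $(g\vee0)^2-q$ is continuous and bounded in absolute value by $C(1+|z|)$. Since $F_n\to F_0$ weakly with bounded second moments, its $Q_n$-average converges to its expectation under the law of $(Y,Z)$. Fatou's lemma for weak convergence, applied to $\bar a^2z^2-q\ge0$, gives
\[
\limsup_n\int q\dd(F_n-F_0)\le\bar a^2\limsup_n\int z^2\dd(F_n-F_0)\le\bar a^2\kappa .
\]
By Lemma \ref{lem:lln}, $P_ng^2\to\|g\|^2$ and $P_n(g\vee0)^2\to\|g\vee0\|^2$. Letting $\gamma\downarrow1/4$ in \eqref{eq:fine} now yields
\begin{equation}\label{eq:Xbound}
X(g)\le(\|g\|^2+\kappa\bar a^2/2)^{1/2}.
\end{equation}
For the sequence $(\theta_0,F_0)$ the term involving $q$ vanishes, so $X^\circ(g)\le\varrho\|g\|$.

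\emph{Step 2: representation of $X$.} The bounded elements of $\G$ are dense in $L^2(Y,Z)$, and $|X(g)|\le\|g\|$ for them. By the Riesz theorem, $X(g)=\ip g\zeta$ for these $g$ and some $\zeta\in L^2(Y,Z)$. Put $x^\pm=X((\pm z)_+)-\ip{(\pm z)_+}\zeta$. Then
\[
X(g)=\ip g\zeta+a^+x^++a^-x^-\quad\text{for all }g\in\G .
\]
For fixed rational $a^\pm$, the corresponding $g$ are still dense in $L^2(Y,Z)$. Hence \eqref{eq:Xbound} extends by continuity to
\begin{equation}\label{eq:dual}
\ip\varphi\zeta+a^+x^++a^-x^-\le\Big\{\|\varphi\|^2+\frac\kappa2\max(0,a^+,a^-)^2\Big\}^{1/2},\qquad\varphi\in L^2(Y,Z),\ a^\pm\in\R .
\end{equation}
Similarly, $X^\circ(g)=\ip g{\zeta^\circ}$ for all $g\in\G$, with $\|\zeta^\circ\|\le\varrho$.

\emph{Step 3: the limit of $F_n$.} By \eqref{eq:lin} and \eqref{eq:parts}, $(P_n-P_n^\circ)g/r_n\to-\ip g{h^\top\dot\ell}$. Put $b=\zeta-\zeta^\circ-h^\top\dot\ell$. Then \eqref{eq:decomp} gives
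\begin{equation}\label{eq:Qlim}
(Q_n-Q_n^\circ)g/r_n\to\ip gb+a^+x^++a^-x^-,\qquad g\in\G .
\end{equation}
Comparing $g=A_iH$ with $g=H$ shows that $\ip{A_iH}b=\E A_i\,\ip Hb$. Hence $b-\E[b\mid Z]$ is orthogonal to every $A_iH$, and $b$ is a function of $Z$. Taking $g=1$ shows that $b$ is centered, and taking $g=H\in\mathcal H$ shows that $b\in\mathcal T$. Taking $g=z$ and $g=c_k$ with $k$ dyadic identifies the limits of $\Xi_n^*$ and $\Xi_n$, so \eqref{eq:limits} holds.

\emph{Step 4: conclusion.} Lemma \ref{lem:exp} and \eqref{eq:riesz} give
\[
\frac{\Delta_{s,t}(\theta_n,F_n)-\Delta_{s,t}}{r_n}=\ip{\varphi_{s,t}}{\zeta-\zeta^\circ}+a^+_{s,t}x^++a^-_{s,t}x^-+o(1)\Lambda_{s,t},
\]
uniformly over periods and score differences. Apply \eqref{eq:dual} to $\pm(\varphi_{s,t},a^+_{s,t},a^-_{s,t})$ to obtain
\begin{equation}\label{eq:final}
-W^-_{s,t}-o(1)\Lambda_{s,t}\le\frac{\Delta_{s,t}(\theta_n,F_n)-\Delta_{s,t}}{r_n}+\ip{\varphi_{s,t}}{\zeta^\circ}\le W^+_{s,t}+o(1)\Lambda_{s,t}.
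\end{equation}
If \eqref{eq:sides} failed for some $\varepsilon$ and every $\delta$, some retained sequence would violate it for every $n$. This contradicts \eqref{eq:final}, because $|\ip{\varphi_{s,t}}{\zeta^\circ}|\le\varrho v_{s,t}$ and $v_{s,t}\le C\Lambda_{s,t}$.

If \eqref{eq:width} failed, there would be two retained sequences with the same $(t_n,\alpha_n)$ whose values of $\Delta_{s,t}(\cdot)$ differ by more than its right-hand side. Pass to a common subsequence as above. The two sequences have the same $\zeta^\circ$, which cancels when their inequalities \eqref{eq:final} are subtracted. This is again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Write $r=\bar r_t$ and $\p_0=\p_{\theta_0,F_0}$. Let $\mathcal B$ be the set of $\xi=(h,b,x^+,x^-)$ such that $b\in L_0^2(F_0)$ is a constant plus a smooth compactly supported function, $x^\pm\ge0$, $x^+x^-=0$, and
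\[
\|h^\top\dot\ell+b\|^2+2x^2/\kappa<1,\qquad\text{where }x=x^++x^- .
\]

\emph{Step 1: alternatives.} Fix $\xi\in\mathcal B$, and choose $\kappa'\in(0,\kappa)$ with $c:=\|h^\top\dot\ell+b\|^2+2x^2/\kappa'<1$. Put $\theta_t=\theta_0+rh$ and
\begin{equation}\label{eq:alt}
F_t=(1-p_t)(1+rb)F_0+p_t\delta_{z_t},\qquad p_t=\frac{r^2x^2}{\kappa'},\qquad z_t=\pm\frac{\kappa'}{rx}.
\end{equation}
The sign is that of $x^+-x^-$, and the atom is omitted if $x=0$. Since $p_t|z_t|=rx$ and $p_tz_t^2=\kappa'$, the pair $(\theta_t,F_t)$ belongs to $\M_K$ for large $t$. It satisfies \eqref{eq:local} and \eqref{eq:limits}, because $p_tc_k(z_t)/r$ is bounded by $x$ in absolute value and tends to $x^+$ locally uniformly. By Lemma \ref{lem:exp}, there are deterministic $\varepsilon_t\to0$ with
\begin{equation}\label{eq:altexp}
|\Delta_{s,t}(\theta_t,F_t)-\Delta_{s,t}-r\mathcal L_{s,t}(\xi)|\le\varepsilon_tr\Lambda_{s,t}\quad\text{for all }s<t .
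\end{equation}

\emph{Step 2: the alternatives cannot be excluded.} We claim that, for events $B_t\in\mathcal F_t$,
\begin{equation}\label{eq:stein}
\p_{\theta_t,F_t}(B_t)\le\alpha_t\text{ for all large }t\quad\implies\quad\p_0(B_t)\to0 .
\end{equation}
Let $q_{u,\delta}$ be the conditional density under $(\theta_0+\delta h,(1+\delta b)F_0)$. The conditions on $f$ and $b$ and the middle bound in \eqref{eq:env} give $|\partial_\delta\log q_{u,\delta}|\le CN_u$ for small $\delta$. Thus $y_u=\log(q_{u,r}/q_{u,0})(L_u)$ satisfies $|y_u|\le CrN_u$. Under $\p_0$,
\[
k_u:=-\E[y_u\mid\mathcal F_{u-1}]=\E[e^{y_u}-1-y_u\mid\mathcal F_{u-1}]\in[0,Cr^2N_u^2].
\]
For the upper bound, use the first expression if $rN_u>1$ and the second otherwise.

The ratio $k_u/r^2$ is a function of $r$ and $Y_u$. As $r\to0$ and the second argument tends to $y$, this function tends to $\E[(h^\top\dot\ell+b)^2\mid Y=y]/2$ by bounded convergence. Lemma \ref{lem:lln} therefore gives
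\[
\sum_{u\le t}k_u=\frac{tr^2}2\{\|h^\top\dot\ell+b\|^2+o(1)\}\quad\text{a.s.}
\]
The martingale $\sum_{u\le t}(y_u+k_u)$ has predictable variance at most $Cr^2\sum_{u\le t}N_u^2=O(tr^2)$ a.s. Stopping it before this variance exceeds a multiple of $tr^2$ and using Chebyshev's inequality shows that it is $O_p(r\sqrt t)=o_p(tr^2)$. As $tr^2/2=\log(1/\alpha_t)$,
\[
G_t:=t\log(1-p_t)+\sum_{u\le t}y_u=-\{c+o_p(1)\}\log(1/\alpha_t).
\]
Discarding the atom gives $\p_{\theta_t,F_t}(B_t)\ge\E[\id_{B_t}e^{G_t}]$. For $c<c'<1$, it follows that
\[
\p_0(B_t)\le\p_0(G_t<c'\log\alpha_t)+\alpha_t^{1-c'}\to0,
\]
which proves \eqref{eq:stein}.

\emph{Step 3: finitely many alternatives suffice.} The functions $b$ allowed in $\mathcal B$ are dense in $L_0^2(F_0)$. By \eqref{eq:riesz} and the Cauchy--Schwarz inequality, $\sup_{\xi\in\mathcal B}\{\pm\mathcal L_{s,t}(\xi)\}=W^\pm_{s,t}$.

If $\Lambda_{s,t}=0$, then $\mathcal L_{s,t}=0$. Otherwise, the functionals $\pm\mathcal L_{s,t}/\Lambda_{s,t}$ belong to one deterministic compact set. Their coefficients of $h$ and $x^\pm$ are bounded. Their coefficient of $b$ is $\pm d_{s,t}/\Lambda_{s,t}$, which up to a constant lies in the closed absolutely convex hull of $\{c_k:k\in\R\}$ in $L^2(F_0)$. This hull is compact, since $k\mapsto c_k$ is continuous with limits $z$ at $-\infty$ and $0$ at $+\infty$.

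The set $\mathcal B$ is bounded by \eqref{eq:pyth}. Taking a finite net of the functionals and a near maximizer for each gives a deterministic finite set $\mathcal B_0\subseteq\mathcal B$ such that, on every path and for all $s<t$,
\begin{equation}\label{eq:net}
\max_{\xi\in\mathcal B_0}\{\pm\mathcal L_{s,t}(\xi)\}\ge W^\pm_{s,t}-\varepsilon\Lambda_{s,t}/4 .
\end{equation}

For (i), apply \eqref{eq:stein}, for each $\xi\in\mathcal B_0$, to the event that some report is false under $(\theta_t,F_t)$. With $\p_0$-probability tending to one, none of these events occurs. A green period then has $\Delta_{s,t}(\theta_t,F_t)<0$ for every $\xi\in\mathcal B_0$, and a red period has $\Delta_{s,t}(\theta_t,F_t)>0$. Equations \eqref{eq:altexp} and \eqref{eq:net} give (i). For (ii), use the non-coverage events instead. Each interval then contains $\Delta_{s,t}(\theta_t,F_t)$ for every $\xi\in\mathcal B_0$, and the same two equations bound its length.
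\end{proof}

\subsection*{Proofs of the propositions}

\begin{proof}[Proof of Proposition \ref{prop:garch}]
Assumption \ref{as}(a) is immediate. Let $\tau_*$ and $\beta_*$ be the true coefficients, and extend $(Z_t)$ to a two-sided iid sequence. Since $\E(\tau_*Z^2+\beta_*)<1$, the recursion $\sigma_t^2=1+(\tau_*Z_{t-1}^2+\beta_*)\sigma_{t-1}^2$ has a stationary ergodic solution with finite mean. The autoregression then has a stationary solution $L_t^\circ$ with finite second moment.

The initialized and stationary variances differ by a fixed multiple of $\prod_{1\le u<t}(\tau_*Z_u^2+\beta_*)$. This product is a.s.\ exponentially small, by Markov's inequality and the Borel--Cantelli lemma. As $|Z_t|+|L_t^\circ|=O(t)$ a.s., $L_t-L_t^\circ$ is exponentially small too. Now
\[
\sigma_t^2(\theta)=\sum_{j=0}^{t-2}\beta^j\big[1+\tau\{L_{t-1-j}-\mu_{t-1-j}(\theta)\}^2\big]+\beta^{t-1}\sigma_1^2 .
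\]
Termwise differentiation shows that the distance from $Y_t$ to its stationary version tends to zero a.s. The ergodic theorem gives convergence of the empirical laws.

Fix $\varrho\in(\bar\beta,1)$ and put $\bar N_t^2=\sum_{j\ge0}\varrho^j(1+L^2_{t-1-j})$. The last display expresses $\sigma_t(\theta)$ as the Euclidean norm of a vector. This vector and its gradient have norms at most $C\bar N_t$, so $\sigma_t+|\nabla\sigma_t|\le C\bar N_t$ on $\Theta$. Also
\[
\nabla^2\sigma_t=\{\nabla^2(\sigma_t^2)/2-\nabla\sigma_t\nabla\sigma_t^\top\}/\sigma_t
\]
is bounded by $C\bar N_t^2$. Hence $N_t\le C\bar N_t$. The stationary version $\bar N_t^\circ$ satisfies $\bar N_t-\bar N_t^\circ\to0$, and $(\bar N_t^\circ)^2(1+Z_t^2)$ is integrable by independence. The ergodic theorem gives the limit in Assumption \ref{as}(b). The instruments have dense span by the Stone--Weierstrass theorem on $[-1,1]^{\mathbb N}$.

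For (c), use the stationary versions. Given the earlier past, $L_{t-1}$ has an atomless law. An a.s.\ identity between quadratic polynomials in $L_{t-1}$ therefore holds coefficientwise. If $\sigma_t^2(\theta)=c\sigma_t^2$ a.s., then \eqref{eq:garch} and stationarity give
\[
\tau=c\tau_*,\qquad\mu_{t-1}(\theta)=\mu_{t-1},\qquad1+c\beta\sigma_{t-1}^2=c+c\beta_*\sigma_{t-1}^2 .
\]
Both $L_{t-2}$ and $\sigma_{t-1}^2$ are non-degenerate, so $c=1$ and $\theta=\theta_0$. If $h^\top V$ is constant, then $h^\top\nabla(\sigma_t^2)=c\sigma_t^2$ for some $c$. The same comparison gives
\[
h_\tau=c\tau_*,\qquad h^\top\nabla\mu_{t-1}=0,\qquad h_\beta\sigma^2_{t-1}=c,
\]
so $h=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:normal}]
Put $\vartheta=x\sqrt{\log t/t}$ and $\delta_u=m_u-\vartheta$. The log-likelihood ratio at date $u$ is $y_u=\delta_u(L_u-\vartheta)-\delta_u^2/2$. All sums below are over $u\le t$.

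Since $\Cov(m_u^2,m_v^2)=2/(v-1)^2$ for $2\le u\le v$, the sum $\sum m_u^2$ has mean $\log t+O(1)$ and variance $O(\log t)$. Also $\sum m_u=O_p(\sqrt t)$. Hence
\[
\sum\delta_u^2=\{1+x^2+o_p(1)\}\log t,\qquad-\vartheta\sum\delta_u=\{x^2+o_p(1)\}\log t .
\]
The martingales $\sum\delta_uL_u$ and $\sum\delta_u^2(L_u^2-1)$ have variances $O(\log t)$ and $O(1)$. Moreover, $\sum\E(|\delta_u|+|\vartheta|)^3=O(1)$, and likewise for higher powers. Therefore
\[
\sum y_u=\{(x^2-1)/2+o_p(1)\}\log t,\qquad\sum y_u^2=\{1+x^2+o_p(1)\}\log t,\qquad\sum|y_u|^3=O_p(1).
\]
Uniformly in $y$, $\log(1-\lambda+\lambda e^y)=\lambda y+\lambda(1-\lambda)y^2/2+O(|y|^3)$. Thus $\log E_t^{\mathrm{lik}}(\vartheta)/\log t$ converges in probability to $\lambda\{(2-\lambda)x^2-\lambda\}/2<0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:init}]
Changing the initial variance changes $\sigma_u(\theta)$ by at most $M\bar\beta^{u-1}$, and $Z_u(\theta)$ by at most $M\bar\beta^{u-1}|Z_u(\theta)|$. By \eqref{eq:env} and Assumption \ref{as}(b), $\sup_\theta|Z_u(\theta)|=O(\sqrt u)$. The changes in the residuals are thus exponentially small, uniformly over the enlarged model.

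Define $P_n$ using the residuals of the retained candidate, including its initial value. The limits of all averages used in Lemmas \ref{lem:bet} and \ref{lem:local} and in Theorem \ref{thm:width} are unchanged. The expansion \eqref{eq:lin} acquires an error $O(1/t_n)=o(r_n)$, uniformly over the functions $c_k$. The proofs therefore apply and bound $\Delta_{s,t}(\theta_n,F_n)$ computed with the true initial value.

Replacing that value by the candidate's changes the conditional mean at date $u$ by at most $C\bar\beta^u\dn{D_u}$. This gives the additional term. The last claim follows from $t\le(s+1)(t-s)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Agrawal et~al.(2021)]{AKJ21} Agrawal, S., Koolen, W. M. and Juneja, S. (2021). Optimal best-arm identification methods for tail-risk measures. \emph{Advances in Neural Information Processing Systems}, 34.
\bibitem[Arnold et~al.(2024)]{AGSZ24} Arnold, S., Gavrilopoulos, G., Schulz, B. and Ziegel, J. (2024). Sequential model confidence sets. arXiv:2404.18678.
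\bibitem[Bahadur and Savage(1956)]{BS56} Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Annals of Mathematical Statistics}, 27, 1115--1122.
\bibitem[Bickel et~al.(1993)]{BKRW93} Bickel, P. J., Klaassen, C. A. J., Ritov, Y. and Wellner, J. A. (1993). \emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press.
\bibitem[Catoni(2012)]{C12} Catoni, O. (2012). Challenging the empirical mean and empirical variance: A deviation study. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 48, 1148--1185.
\bibitem[Chamberlain(1987)]{C87} Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{Journal of Econometrics}, 34, 305--334.
\bibitem[Choe and Ramdas(2024)]{CR24} Choe, Y. J. and Ramdas, A. (2024). Comparing sequential forecasters. \emph{Operations Research}, 72, 1368--1387.
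\bibitem[Coelho(2026)]{C26} Coelho, R. (2026). Comparing tail forecasts: The number of exceedances is the sample size. arXiv:2610.40366.
\bibitem[Devroye et~al.(2016)]{DLLO16} Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. \emph{Annals of Statistics}, 44, 2695--2725.
\bibitem[Drost and Klaassen(1997)]{DK97} Drost, F. C. and Klaassen, C. A. J. (1997). Efficient estimation in semiparametric GARCH models. \emph{Journal of Econometrics}, 81, 193--221.
\bibitem[Duchi and Haque(2024)]{DH24} Duchi, J. C. and Haque, S. (2024). An information-theoretic lower bound in time-uniform estimation. \emph{Conference on Learning Theory}, PMLR 247.
\bibitem[Farrell(1964)]{F64} Farrell, R. H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. \emph{Annals of Mathematical Statistics}, 35, 36--72.
\bibitem[Fissler et~al.(2016)]{FZG16} Fissler, T., Ziegel, J. F. and Gneiting, T. (2016). Expected Shortfall is jointly elicitable with Value at Risk: Implications for backtesting. \emph{Risk}, January, 58--61.
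\bibitem[Jiao et~al.(2025)]{JWZ25} Jiao, Z., Wang, Q. and Zhao, Y. (2025). Comparative e-backtesting. arXiv:2511.05840, revised version.
\bibitem[Kutta and Shao(2026)]{KS26} Kutta, T. and Shao, X. (2026). Anytime-valid inference for time series via self-normalization. arXiv:2611.26536.
\bibitem[Mineiro(2022)]{M22} Mineiro, P. (2022). A lower confidence sequence for the changing mean of non-negative right heavy-tailed observations with bounded mean. arXiv:2210.11133.
\bibitem[Nolde and Ziegel(2017)]{NZ17} Nolde, N. and Ziegel, J. F. (2017). Elicitability and backtesting: Perspectives for banking regulation. \emph{Annals of Applied Statistics}, 11, 1833--1874.
\bibitem[Ramdas and Martinez-Taboada(2026)]{RM26} Ramdas, A. and Martinez-Taboada, D. (2026). Gaussian-efficient nonasymptotic confidence sets for unbounded means. arXiv:2610.42058.
\bibitem[Robbins and Siegmund(1970)]{RS70} Robbins, H. and Siegmund, D. (1970). Boundary crossing probabilities for the Wiener process and sample sums. \emph{Annals of Mathematical Statistics}, 41, 1410--1429.
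\bibitem[van der Vaart(1998)]{V98} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\bibitem[Wang and Ramdas(2023)]{WR23} Wang, H. and Ramdas, A. (2023). Catoni-style confidence sequences for heavy-tailed mean estimation. \emph{Stochastic Processes and their Applications}, 163, 168--202.
\bibitem[Wang and Yu(2026)]{WY26} Wang, R. and Yu, J. (2026). E-backtesting Expected Shortfall without Value-at-Risk forecasts under time-series models. arXiv:2610.17681.
\end{thebibliography}

\end{document}
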